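# Sparse PCA: The Price of Robustness Follows from the Optimality of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spiked covariance model with $n$ samples in dimension $d$, PCA followed by thresholding recovers a moderately sparse spike once its strength $\beta$ is of order $\sqrt{d/n}$. d'Orsi, Kothari, Novikov and Steurer showed that a tiny adversarial perturbation defeats this algorithm. Using low-degree polynomials, they gave evidence that no efficient algorithm can both match it and resist such perturbations.

We establish this separation for all polynomial-time algorithms, assuming the standard conjecture that PCA cannot be beaten in the *unperturbed* model. The proof is a reduction that carries an instance across the spectral transition. It turns an instance at $1-\eta$ times the PCA threshold into one at order $\eta^{-1/2}$ times the threshold, with the same spike, fewer samples, and a very small rank-one perturbation.

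Under the conjecture, resilient algorithms need $\beta\gtrsim(d/n)^{2/3}$. Between $\sqrt{d/n}$ and this value, no efficient algorithm tolerates perturbations more than a constant factor larger, in spectral norm, than PCA itself does. Under a quantitative form of the conjecture, the price of robustness is polynomial in $d$, and the best known certificates for sparse eigenvalues are nearly optimal for a polynomial range of sparsities.

## 1 Introduction

*Sparse principal component analysis* asks for a direction with few non-zero coordinates along which a data set has large variance. It is a standard test case for comparing statistical and computational limits.

**Spiked covariance model.** For a unit vector $v_0\in\mathbb R^d$, let $\mathcal S(n,d,\beta,v_0)$ be the law of
$$W+\sqrt\beta\,u_0v_0^{\mathsf T},\qquad W\sim N(0,1)^{n\times d},\quad u_0\sim N(0,\mathrm{Id}_n),$$
with $W$ and $u_0$ independent. We are interested in $k$-sparse $v_0$ with $k\gg\sqrt d$, and in $n\le d$.

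The top singular value separates from the rest of the spectrum at $\beta=\sqrt{d/n}$ [BBP05]. *SVD with thresholding* keeps the $k$ largest entries of the top right singular vector. It recovers $v_0$ when $\beta\gtrsim\sqrt{d/n}+k\log d/n$ [KNV15, dKNS20]. Below the spectral transition, the problem is widely believed to be hard.

**Adversarial perturbations.** d'Orsi, Kothari, Novikov and Steurer [dKNS20] let an adversary move each entry of the data slightly. Moves of size $\tilde O(1/\sqrt n)$ already defeat SVD with thresholding. Exhaustive search survives much larger ones. So do semidefinite programs that certify bounds on sparse eigenvalues, but they need a stronger signal.

That paper argued that this loss is inherent, and proved a lower bound against low-degree multilinear polynomials. Later lower bounds for closely related problems also concern restricted classes of algorithms [MW21, Cd22, DKPP24, DHPT24].

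**Reductions.** Evidence against *all* efficient algorithms usually comes from reductions, and there are many for sparse PCA [BR13, BBH18, BB19, BH25]. Their hard instances lie below the spectral transition, where fragile algorithms fail too. To separate fragile from resilient algorithms, a reduction must produce hard instances *above* the transition.

> *Can the price of robustness be derived from the hardness of ordinary sparse PCA?*

We show that it can.

### 1.1 Results

We use the model of [dKNS20].

**Problem 1.1** (Robust sparse PCA). The input is $Y=W+\sqrt\beta\,u_0v_0^{\mathsf T}+E$, where $W,u_0$ are as above and $v_0$ is a $k$-sparse unit vector. An adversary who sees $W,u_0,v_0$ chooses $E$ subject to
$$\|E\|_\infty\lesssim\sqrt{\beta/k}\cdot\min\{\sqrt\beta,1\}.\tag{1.1}$$
The task is to find a unit vector $\hat v$ correlated with $v_0$.

An algorithm *solves* the problem for a set of signal strengths if, for some constant $\rho>0$, it achieves $\langle\hat v,v_0\rangle^2\ge\rho$ with probability at least $\rho$. This must hold for every $\beta$ in the set, every $v_0$ and every adversary. The algorithm knows $k$ but not $\beta$. Our lower bounds hold however small the constant in (1.1) is.

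| Algorithm or lower bound | Signal strength | Time | Resilient |
|---|---|---|---|
| Exhaustive search | any constant $\beta$ | exponential | Yes |
| SVD with thresholding | $\beta\gtrsim(d/n)^{1/2}$ | polynomial | No |
| Basic SDP [dKNS20] | $\beta\gtrsim d/n$ | polynomial | Yes |
| **Lower bound, Theorem 1.4** | $\beta\gtrsim(d/n)^{2/3}$ **is necessary** | polynomial | Yes |

*Table 1: The landscape for $n=\gamma d$ with $\gamma$ a small constant, and $k=d^\kappa$ with $1/2<\kappa<1$.*

**Crossing the spectral transition.** Our main theorem is unconditional and makes no assumption on the spike.

**Theorem 1.2** (Reduction across the Spectral Transition). *There are absolute constants $0<c_0<1<C_0$ and a randomized polynomial-time algorithm with the following property. Suppose that*
$$C_0n\le m\le\min\Big\{d,\frac{n^2}{\log^2d}\Big\},\qquad 0\le\eta\le c_0\Big(\frac nm\Big)^{1/3},\tag{1.2}$$
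*and put*
$$\beta_0=(1-\eta)\sqrt{\frac dm},\qquad \beta_*=\Big(\frac mn\Big)^{1/6}\sqrt{\frac dn}.$$
*Let $v_0$ be any unit vector. Given $n$ and $X\sim\mathcal S(m,d,\beta_0,v_0)$, the algorithm outputs an $n$-by-$d$ matrix that can be written as*
$$Y=W+\sqrt\beta\,u_0v_0^{\mathsf T}+E.$$
*Here $\beta,W,u_0$ are independent, and $W,u_0$ are standard Gaussian. With probability $1-o(1)$:*

1. *$c_0\beta_*\le\beta\le C_0\beta_*$ and $\|Yv_0\|^2\ge\beta n/2$.*
2. *$E$ has rank at most one, and*
$$\|E\|\le C_0\Big(\frac{\beta n}{\sqrt d}+\sqrt{\beta\log d}\Big),\qquad \|E\|_\infty\le C_0\frac{\log d}{\sqrt n}\Big(\frac{\beta n}{d}+\sqrt\beta\,\|v_0\|_\infty\Big).\tag{1.3}$$

*If instead $v_0$ is uniform on the sphere, or $X$ is pure noise, then $Y\sim N(0,1)^{n\times d}$ exactly.*

The input is below its PCA threshold. The output exceeds its own threshold by a factor of order $(m/n)^{1/6}$.

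**The price of robustness.** Let $v_0$ be uniform among the $k$-sparse vectors with non-zero entries $\pm1/\sqrt k$, and let $X\sim\mathcal S(m,d,(1-\eta)\sqrt{d/m},v_0)$. Call a sequence of parameters $(m,k,\eta)$ *hard* if no randomized polynomial-time algorithm can do either of the following:

- **(a)** find a unit vector with $\langle\hat v,v_0\rangle^2=\Omega(1)$ with probability $\Omega(1)$;
- **(b)** distinguish $X$, with error $o(1)$, from the same model with $v_0$ uniform on the sphere.

Our statements about recovery use only (a). Those about certificates use only (b).

**Conjecture 1.3** (Optimality of PCA). *If $\eta\in(0,1)$ and $\kappa\in(1/2,1)$ are constants and $\Omega(d)\le m\le d$, then $(m,\lfloor d^\kappa\rfloor,\eta)$ is hard.*

This is the usual conjecture on the threshold of unperturbed sparse PCA. It is supported by analyses of message passing [LKZ15] and of low-degree polynomials [DKWB24]. In this regime one may equivalently use pure noise as the alternative in (b), since the two alternatives are mutually contiguous [OMH13].

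An algorithm *certifies the bound $B$* if it always outputs an upper bound on $\max\|Mx\|^2$ over $k$-sparse unit vectors $x$, and its output is at most $B$ with probability $1-o(1)$ for $M\sim N(0,1)^{n\times d}$.

**Theorem 1.4** (Lower Bound for Resilient Algorithms). *Assume Conjecture 1.3. There is an absolute constant $c>0$ such that the following holds for all constants $0<\gamma<c$ and $1/2<\kappa<1$. Let $n=\lfloor\gamma d\rfloor$ and $k=\lfloor d^\kappa\rfloor$. Then no polynomial-time algorithm solves Problem 1.1 for all*
$$\beta\ge c\,(d/n)^{2/3},$$
*even if $E$ has rank at most one and entries $O(\log d/\sqrt n)$. Moreover, no polynomial-time algorithm certifies the bound $c\,n^{1/3}d^{2/3}$.*

So no efficient resilient algorithm comes within a constant factor of SVD with thresholding. For a large constant $\beta$, the fragile algorithm needs $O(d/\beta^2)$ samples, while an efficient resilient one needs $\Omega(d/\beta^{3/2})$.

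**How much can an efficient algorithm tolerate?** In the range covered by Theorem 1.4, we can answer this up to constant factors.

**Theorem 1.5** (SVD with Thresholding is Optimally Resilient). *There are absolute constants $c,C>0$ such that the following holds. Let $n,k$ be as in Theorem 1.4, and let $\bar\beta$ be a constant with $C\gamma^{-1/2}\le\bar\beta\le\gamma^{-2/3}$. Consider Problem 1.1 for $\beta\in[c_0\bar\beta/2,\,2C_0\bar\beta]$, with (1.1) replaced by a bound on $\|E\|$.*

1. *SVD with thresholding solves it under the bound $\|E\|\le c\,\beta n/\sqrt d$.*
2. *Under Conjecture 1.3, no polynomial-time algorithm solves it under the bound $\|E\|\le C\beta n/\sqrt d$.*

By (1.3) and $\|E\|\le\sqrt{nd}\,\|E\|_\infty$, the best entry-wise tolerance is $\beta\sqrt n/d$, up to a factor $O(\log d)$. Exhaustive search tolerates entries that are larger by a factor of order $\sqrt{d/k}$.

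**A polynomial price.** Theorem 1.2 allows $\eta\to0$. To use this we need a stronger hypothesis, which is not standard. Appendix A gives low-degree evidence for it.

**Conjecture 1.6** (Quantitative Optimality of PCA). *Fix $\varepsilon>0$. If $\sqrt d\le m\le d$, $k\le d^{1-\varepsilon}$ and $d^\varepsilon\max\{\sqrt d/k,\;m^{-1/3}\}\le\eta<1$, then $(m,k,\eta)$ is hard.*

**Theorem 1.7** (Polynomial Price of Robustness). *Assume Conjecture 1.6. Let $n=\lfloor d^a\rfloor$ and $k=\lfloor d^\kappa\rfloor$ for constants $a,\kappa\in(1/2,1)$, and put*
$$\beta_{\rm rob}=\sqrt{\frac dn}\cdot\min\Big\{\Big(\frac k{\sqrt d}\Big)^{1/2},\ \Big(\frac dn\Big)^{1/6}\Big\}.$$
*For every $\varepsilon>0$, no polynomial-time algorithm solves Problem 1.1 for all $\beta\ge d^{-\varepsilon}\beta_{\rm rob}$, and none certifies the bound $d^{-\varepsilon}n\beta_{\rm rob}$.*

For every $\varepsilon>0$, Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] certify the bound $O(\sqrt{kd}+d^\varepsilon(kn\sqrt d)^{1/2})$ in polynomial time. When $k\le\sqrt d\,(d/n)^{1/3}$, this is $O(d^\varepsilon n\beta_{\rm rob})$. In that range, Theorem 1.7 shows that their exponent is optimal.

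**What remains open.** The lower bounds are conditional, and we do not derive their hypotheses from the planted clique conjecture. We also do not reach the range $(d/n)^{2/3}\ll\beta\ll d/n$ in Table 1.

**Related work.** Bandeira, Kunisky and Wein [BKW20] derive hardness of certification from a conjecture about *negatively* spiked matrices. For a spike near $-1$, the kernel of such a matrix is a random subspace that almost contains the planted vector. For our purposes, that conjecture is already close to the conclusion. We start from a positive spike instead. Brennan and Bresler [BB20] obtain a price of robustness by reduction for other problems, namely sparse mean estimation and regression with outliers.

The random matrix phenomenon we use is known. Eigenvectors near the spectral edge are biased towards a nearly critical spike [BKYY16, BW22], and the spike acts as a boundary condition in the tridiagonal model [BV13]. Our perturbation is a form of the whitening adversary of [dKNS20]. What is new, to our knowledge, is that these ingredients give a reduction across the transition.

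### Outline and Notation

Section 2 explains the ideas and Section 3 lists standard facts. Sections 4 and 5 prove Theorem 1.2. Section 6 derives the lower bounds, and Section 7 analyzes SVD with thresholding.

We write $\|M\|$ for the spectral norm and $\|M\|_\infty$ for the largest absolute entry. Asymptotics are as $d\to\infty$. In Sections 3–5 and 7, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants. The *overlap* of a subspace $V$ is $\mu(V)=\|\Pi_Vv_0\|^2$, where $\Pi_V$ is the orthogonal projection. Algorithms use exact real arithmetic, including Gaussian sampling and singular value decompositions.

## 2 Techniques

The reduction keeps the leading singular subspace of the data and discards the singular values.

> **Algorithm 2.1** (Reduction).
> **Given:** $X\in\mathbb R^{m\times d}$ and $n\le m$.
> 1. Let $V$ be the span of the top $n$ right singular vectors of $X$.
> 2. Let the rows of $O\in\mathbb R^{n\times d}$ be a uniformly random orthonormal basis of $V$.
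> 3. Draw an independent $G\sim N(0,1)^{n\times d}$ and output $Y=(GG^{\mathsf T})^{1/2}O$.

**Why the signal grows.** Take $m=d$. A random $n$-dimensional subspace has overlap about $n/d$. The span of $n$ samples at the PCA threshold has overlap about $(n/d)^{1/2}$. We show that $V$ has overlap about $(n/d)^{1/3}$.

The exponent comes from a random walk. After tridiagonalization and rescaling, $XX^{\mathsf T}$ looks near its corner like the transition matrix of a lazy walk on a half-line. Without a spike, the endpoint absorbs. The probability of returning at time $\ell$ is then about $\ell^{-3/2}$, and this is the fraction of eigenvalues within $1/\ell$ of the edge. A critical spike makes the endpoint reflect. The return probability becomes $\ell^{-1/2}$, and this is the share of the spike carried by those eigenvectors.

A returning walk visits the endpoint about $\sqrt\ell$ times. A spike that is subcritical by $\eta\lesssim\ell^{-1/2}$ therefore behaves like a critical one.

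**Why the perturbation is small.** The output is a Gaussian matrix conditioned on the overlap of its row span. Only two independent $\chi^2$ variables determine this overlap. Conditioning increases the first, which creates the spike. It slightly decreases the second, which subtracts a rank-one matrix spread over all entries. That matrix is the main part of $E$.

The singular values of $Y$ are distributed exactly as for pure noise, so the reduction gives PCA no outlier to find. A resilient algorithm, however, must succeed despite $E$. It would then recover $v_0$ from $X$.

## 3 Preliminaries

The first three facts are standard. See [Ver18] for the concentration bounds.

**Fact 3.1.** Let $r\le d$. With probability at least $1-d^{-5}$, a $\chi_r$ variable equals $\sqrt r\pm O(\sqrt{\log d})$. With the same probability, a uniform unit vector in an $r$-dimensional subspace of $\mathbb R^d$ has all entries $O(\sqrt{\log d/r})$. If $A\sim\chi_r^2$ and $B\sim\chi_s^2$ are independent, then $A+B$ is independent of $A/(A+B)$.

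**Fact 3.2.** Let $H\sim N(0,1)^{n\times d}$ with $n\le d$. Then $(HH^{\mathsf T})^{-1/2}H$ is uniform among matrices with orthonormal rows, and it is independent of $HH^{\mathsf T}$. If $n\to\infty$, then with probability $1-o(1)$,
$$\|H\|\le3\sqrt d,\qquad\|HH^{\mathsf T}-d\,\mathrm{Id}\|=O(\sqrt{nd}),$$
and $\|Hx\|\le\sqrt n+O(\sqrt{k\log d})$ for all $2k$-sparse unit vectors $x$.

**Fact 3.3** (Bounded differences). Suppose that a function of $m$ independent variables changes by at most $1$ when one variable changes. Then it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/m}$.

**Fact 3.4** (Bidiagonal model [Sil85, DE02, BV13]). Let $m\le d$, let $Z\sim N(0,1)^{m\times(d-1)}$, and let $u\in\mathbb R^m$ be a unit vector independent of $Z$. There is an orthogonal $Q$ with $Qu=e_1$ and $QZZ^{\mathsf T}Q^{\mathsf T}=LL^{\mathsf T}$. Here $L$ is $m$-by-$m$ and lower bidiagonal, with independent entries
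$$L_{jj}=\xi_j\sim\chi_{d-j},\qquad L_{j+1,j}=\zeta_j\sim\chi_{m-j},$$
where $\chi_0=0$.

The *spectral measure* of a symmetric matrix $M$ at a unit vector $x$ puts mass $\langle x,\varphi\rangle^2$ on the eigenvalue of each vector $\varphi$ in an orthonormal eigenbasis. Its $s$-th moment is $x^{\mathsf T}M^sx$.

## 4 Leading Singular Vectors below the Transition

In this section we prove the following theorem.

**Theorem 4.1.** *Assume (1.2) with $c_0$ small enough and $C_0$ large enough. Let $V$ be the span of the top $n$ right singular vectors of $X\sim\mathcal S(m,d,\beta_0,v_0)$. With probability $1-o(1)$,*
$$\mu(V)=\Theta\Big(\sqrt{\frac md}\,\Big(\frac nm\Big)^{1/3}\Big)=\Theta\Big(\frac{\beta_*n}{d}\Big).$$
*The implied constants do not depend on $c_0$ or $C_0$.*

Note that (1.2) implies $m\ge n\ge\log^2d$.

### 4.1 Walks on a half-line

Let $T_a$ be the symmetric tridiagonal matrix indexed by $\{1,2,\dots\}$ with off-diagonal entries $1/4$ and diagonal $(a,\frac12,\frac12,\dots)$. Write $r_s(a)=(T_a^s)_{11}$.

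**Lemma 4.2.** *Let $s\ge1$ be an integer.*

1. *If $\frac14\le a\le\frac12$, then $\frac14s^{-3/2}\le r_s(a)\le4s^{-3/2}$.*
2. *If $0\le\eta\le\frac1{4\sqrt s}$, then $\frac14s^{-1/2}\le r_s(\frac{3-\eta}4)\le2s^{-1/2}$.*

*Proof.* Consider the walk on $\mathbb Z$ with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Its displacement after $s$ steps is $j$ with probability $p_j=4^{-s}\binom{2s}{s+j}$. Put $b_s=4^{-s}\binom{2s}s$. Then $\frac1{2\sqrt s}\le b_s\le\frac1{\sqrt s}$, and $\sum_{s\ge0}b_sz^s=(1-z)^{-1/2}$.

The transition operator of this walk acts as $T_{3/4}$ on functions that are even about $\frac12$. It acts as $T_{1/2}$ on functions odd about $0$, and as $T_{1/4}$ on functions odd about $\frac12$. Hence
$$r_s(\tfrac34)=p_0+p_1\in[b_s,2b_s],\qquad r_s(\tfrac12)=p_0-p_2=\frac{(4s+2)\,b_s}{(s+1)(s+2)},\qquad r_s(\tfrac14)=p_0-p_1=\frac{b_s}{s+1}.$$

The polynomial $r_s$ has non-negative coefficients, so it is increasing and convex on $[0,\infty)$. Monotonicity gives the first claim and the upper bound in the second. Moreover,
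$$r_s'(\tfrac34)=\sum_{i+j=s-1}r_i(\tfrac34)\,r_j(\tfrac34)\le4\sum_{i+j=s-1}b_ib_j=4.$$
By convexity, $r_s(\frac{3-\eta}4)\ge b_s-\eta\ge\frac1{4\sqrt s}$. ∎

Next we convert moments into mass near the edge. Let $I_\ell=[1-1/\ell,\infty)$.

**Lemma 4.3.** *Let $p\in\{\frac12,\frac32\}$, and let $\nu$ be a probability measure on $[-\frac34,1+\frac1{s_0}]$. Suppose that*
$$\tfrac18s^{-p}\le\int x^s\,d\nu\le8s^{-p}\qquad\text{for all integers }1\le s\le s_0.$$
*Then $\ell^{-p}/2000\le\nu(I_\ell)\le80\,\ell^{-p}$ for every integer $4\le\ell\le s_0/12$.*

*Proof.* Markov's inequality for $x^{2\ell}$ gives the upper bound, since $(1-1/\ell)^{-2\ell}\le(4/3)^8<10$.

For the lower bound, take $s=6\ell$. On the part of the support outside $I_\ell$, we have $|x|\le1-1/\ell$ and so $x^{2s}\le e^{-6}x^s$. On the whole support, $x^{2s}\le e$. Therefore
$$\tfrac18(2s)^{-p}\le8e^{-6}s^{-p}+e\,\nu(I_\ell).$$
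This gives $\nu(I_\ell)\ge0.008\,s^{-p}\ge\ell^{-p}/2000$. ∎

### 4.2 The tridiagonal model

By rotation invariance, assume that $v_0=e_1$. Then $X=[\,y\;\;Z\,]$, where $y\sim N(0,(1+\beta_0)\mathrm{Id}_m)$ is independent of $Z\sim N(0,1)^{m\times(d-1)}$. Put $u=y/\|y\|$ and
$$\phi(x)=\frac12+\frac{x-m-d}{4\sqrt{md}}.$$
Let $\nu$ and $\nu'$ be the spectral measures at $u$ of $\phi(XX^{\mathsf T})$ and $\phi(ZZ^{\mathsf T})$, respectively.

**Lemma 4.4.** *Let $\delta=K\sqrt{\log d/m}$ for a large enough absolute constant $K$, and let $s_0=\min\{\frac1{2\delta},\frac1{16\eta^2}\}$. With probability at least $1-d^{-3}$, all integers $4\le\ell\le s_0/12$ satisfy*
$$\frac{\ell^{-1/2}}{2000}\le\nu(I_\ell)\le80\,\ell^{-1/2},\qquad\frac{\ell^{-3/2}}{2000}\le\nu'(I_\ell)\le80\,\ell^{-3/2}.$$

*Proof.* By Fact 3.4, $\nu$ and $\nu'$ are the spectral measures at $e_1$ of the tridiagonal matrices
$$P=\phi\big(LL^{\mathsf T}+\|y\|^2e_1e_1^{\mathsf T}\big),\qquad P'=\phi(LL^{\mathsf T}).$$
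These differ only in the $(1,1)$ entry. The diagonal of $LL^{\mathsf T}$ is $\xi_j^2+\zeta_{j-1}^2$, with $\zeta_0=0$, and its off-diagonal is $\xi_j\zeta_j$.

Apply Fact 3.1 to all $\xi_j$, all $\zeta_j$, and $\|y\|/\sqrt{1+\beta_0}$. Note that
$$\frac{(1+\beta_0)m}{\sqrt{md}}=\sqrt{m/d}+1-\eta\le2.\tag{4.1}$$
With probability at least $1-d^{-3}$, the following all hold up to additive errors $O(\sqrt{\log d/m})$:
$$P_{11}\approx\frac{3-\eta}4,\qquad P'_{11}\approx a':=\frac12-\frac14\sqrt{\frac md}\in\Big[\frac14,\frac12\Big],$$
$$P_{jj}\approx\frac12-\frac{2j-1}{4\sqrt{md}}\in\Big[0,\frac12\Big]\quad(j\ge2),\qquad P_{j,j+1}\approx\frac14\sqrt{\Big(1-\frac jd\Big)\Big(1-\frac jm\Big)}.$$

By Gershgorin's theorem, both spectra lie in $[-\frac12-\delta,1+\delta]$. Since $\delta=o(1)$, this interval is contained in $[-\frac34,1+\frac1{s_0}]$.

In the top-left corner of size $\lfloor\sqrt m\rfloor$, the entries of $P$ and $P'$ are within factors $1\pm\delta$ of those of $T_{(3-\eta)/4}$ and $T_{a'}$, respectively. A closed walk of length $s\le s_0$ from index $1$ stays in this corner, and $(1\pm\delta)^s\in[\frac12,2]$. Summing over such walks shows that $(P^s)_{11}$ and $(P'^s)_{11}$ are within a factor $2$ of $r_s(\frac{3-\eta}4)$ and $r_s(a')$. Lemmas 4.2 and 4.3 finish the proof. ∎

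### 4.3 Counting eigenvalues

*Proof of Theorem 4.1.* Let $N(\ell)$ and $N'(\ell)$ count the eigenvalues in $I_\ell$ of $\phi(XX^{\mathsf T})$ and $\phi(ZZ^{\mathsf T})$. Since $XX^{\mathsf T}=ZZ^{\mathsf T}+yy^{\mathsf T}$, interlacing gives $N'\le N\le N'+1$. Set
$$\ell_1=\big\lceil50(m/n)^{2/3}\big\rceil,\qquad\ell_2=\big\lfloor(m/n)^{2/3}/300\big\rfloor.$$

Lemma 4.4 applies to both values. Indeed, $\ell_2\ge4$ if $C_0$ is large, and $12\ell_1\le1/(16\eta^2)$ if $c_0$ is small. Finally, (1.2) gives
$$\delta\ell_1=O\big(m^{1/6}n^{-2/3}\sqrt{\log d}\big)=O\big(n^{-1/3}\log^{1/6}d\big)=o(1).$$

The vector $u$ is uniform and independent of $Z$, so $\mathbb E\,N'(\ell)=m\,\mathbb E\,\nu'(I_\ell)$. For large $d$, Lemma 4.4 then yields
$$\mathbb E\,N'(\ell_1)\le n/4,\qquad\mathbb E\,N'(\ell_2)\ge2n.$$

Replacing one row of $Z$ changes $N'(\ell)$ by at most $1$. This is because the old and new spectra interlace with that of the same principal minor. By Fact 3.3, each count is within $n/4$ of its mean, except with probability $2e^{-n^2/(8m)}=o(1)$. So $N(\ell_1)\le n\le N(\ell_2)$ with probability $1-o(1)$.

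Let $\sigma_i,\varphi_i,\psi_i$ be the singular values and the left and right singular vectors of $X$, in decreasing order of $\sigma_i$. We have shown that
$$\nu(I_{\ell_1})\le\sum_{i\le n}\langle\varphi_i,u\rangle^2\le\nu(I_{\ell_2}).$$
Both bounds are $\Theta((n/m)^{1/3})$ by Lemma 4.4.

For $i\le n$ we have $\phi(\sigma_i^2)\in[\frac34,1+\delta]$, so $\sigma_i^2\in[d,5d]$. Also $\|y\|^2=\Theta(\sqrt{md})$ by (4.1). Since $\psi_i=X^{\mathsf T}\varphi_i/\sigma_i$ and $Xv_0=y$,
$$\mu(V)=\sum_{i\le n}\frac{\|y\|^2}{\sigma_i^2}\langle\varphi_i,u\rangle^2=\Theta\Big(\sqrt{\frac md}\Big(\frac nm\Big)^{1/3}\Big).\qquad∎$$

## 5 From a Subspace to a Perturbed Sample

We first isolate the two scalars that determine the overlap of a row span.

For $H\in\mathbb R^{n\times d}$ in general position, let $A=\|Hv_0\|^2$ and $u=Hv_0/\sqrt A$. The row span $U$ of $(\mathrm{Id}-uu^{\mathsf T})H$ is an $(n-1)$-dimensional subspace of $v_0^\perp$. Write
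$$H^{\mathsf T}u=\sqrt A\,v_0+\sqrt B\,h+r,$$
where $r\in U$, and $h$ is a unit vector orthogonal to $U$ and $v_0$. Put $F=(\mathrm{Id}-uu^{\mathsf T})H+ur^{\mathsf T}$, $\tau=A+B$ and $\mu=A/\tau$. Then
$$H=F+\sqrt\tau\;u\big(\sqrt\mu\,v_0+\sqrt{1-\mu}\,h\big)^{\mathsf T}.\tag{5.1}$$
The row span of $H$ is $U\oplus\mathrm{span}(\sqrt\mu\,v_0+\sqrt{1-\mu}\,h)$, so its overlap is $\mu$. We call $(F,u,h,\tau,\mu)$ the *coordinates* of $H$.

**Lemma 5.1.** *Let $H\sim N(0,1)^{n\times d}$. Then $A\sim\chi^2_n$ and $B\sim\chi^2_{d-n}$, and $\mu$ is independent of $(F,u,h,\tau)$. The vectors $u$ and $h$ are uniform on the unit spheres of $\mathbb R^n$ and $v_0^\perp$.*

*Proof.* The vector $Hv_0$ is standard Gaussian and independent of $H(\mathrm{Id}-v_0v_0^{\mathsf T})$. So $A\sim\chi_n^2$ is independent of that matrix and of the uniform vector $u$.

Given $u$, the vector $\sqrt B\,h+r$ is standard Gaussian in $v_0^\perp$ and independent of $(\mathrm{Id}-uu^{\mathsf T})H$. Condition also on this last matrix and on $r$. Then $\sqrt B\,h$ is standard Gaussian in a space of dimension $d-n$.

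Thus $A$, $B$ and $(F,u,h)$ are independent, and Fact 3.1 gives the claim about $\mu$. The law of $h$ is invariant under orthogonal maps that fix $v_0$, so it is uniform. ∎

**Lemma 5.2.** *Let $Y$ be the output of Algorithm 2.1 on $X\sim\mathcal S(m,d,\beta_0,v_0)$, with coordinates $(F,u,h,\tau,\mu)$. Then $\mu=\mu(V)$. The tuple $(F,u,h,\tau)$ is independent of $\mu$ and has the same law as for a Gaussian matrix.*

*Proof.* The row span of $Y$ is $V$, which gives the first claim.

If $X$ were pure noise, $V$ would be uniform and $Y$ would be Gaussian by Fact 3.2. The law of $X$ is absolutely continuous with respect to pure noise. Hence $V$ has a density with respect to the uniform law on $n$-dimensional subspaces.

The law of $V$ is invariant under the orthogonal maps that fix $v_0$, so we may take the density to be invariant too. These maps act transitively on the pairs $(U,h)$, and hence on the subspaces of any given overlap in $(0,1)$. The density is therefore a function $f(\mu(V))$.

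It follows that $Y$ has density $f(\mu)$ with respect to the Gaussian law. By Lemma 5.1, this reweighting preserves the law of $(F,u,h,\tau)$ and its independence from $\mu$. ∎

We can now prove the main theorem.

*Proof of Theorem 1.2.* If $v_0$ is uniform or $X$ is pure noise, then $V$ is uniform. In that case $Y$ is Gaussian by Fact 3.2.

Now fix $v_0$, and let $(F,u,h,\tau,\mu)$ be the coordinates of $Y$. Define
$$\beta=\max\{0,\ \mu d/n-1\}.$$

*The coupling.* Draw an independent $\mu'$ with the law of $A/(A+B)$ in Lemma 5.1. Let $H$ be given by (5.1) with $\mu'$ in place of $\mu$. By Lemmas 5.1 and 5.2, $H$ is standard Gaussian and independent of $\beta$. Conditionally on $\beta$, the matrix
$$Y'=H+\big(\sqrt{1+\beta}-1\big)Hv_0v_0^{\mathsf T}$$
therefore has law $\mathcal S(n,d,\beta,v_0)$.

Draw $(W,u_0)$ from their conditional law in that model given $Y'$. Then $Y'=W+\sqrt\beta\,u_0v_0^{\mathsf T}$, and $\beta,W,u_0$ are independent with the required laws. The difference $E=Y-Y'$ is
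$$E=u\,(\alpha_1v_0+\alpha_2h)^{\mathsf T},$$
where
$$\alpha_1=\sqrt\tau\big(\sqrt\mu-\sqrt{(1+\beta)\mu'}\big),\qquad\alpha_2=\sqrt\tau\big(\sqrt{1-\mu}-\sqrt{1-\mu'}\big).$$

*The estimates.* By Theorem 4.1 and Fact 3.1, with probability $1-o(1)$,
$$\frac{\mu d}n=\Theta(\beta_*),\qquad\frac{\mu'd}n=1\pm O\Big(\sqrt{\frac{\log d}n}\Big),\qquad\frac d2\le\tau\le2d,$$
$$\|u\|_\infty=O\Big(\sqrt{\frac{\log d}n}\Big),\qquad\|h\|_\infty=O\Big(\sqrt{\frac{\log d}d}\Big).$$

We have $\beta_*\ge\sqrt{C_0}$. So for large $C_0$ we get $1+\beta=\mu d/n\ge2$ and $\beta=\Theta(\beta_*)$. Also $\|Yv_0\|^2=\mu\tau\ge\beta n/2$. This proves the first item.

For the second, note that $\mu'\le2n/d\le\min\{\mu,\frac12\}$. Thus
$$|\alpha_1|=\sqrt{\tau\mu}\,\Big|1-\sqrt{\mu'd/n}\Big|=O\big(\sqrt{\beta\log d}\big),\qquad|\alpha_2|\le\frac{\sqrt\tau\,(\mu-\mu')}{\sqrt{1-\mu'}}=O\Big(\frac{\beta n}{\sqrt d}\Big).$$
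Now (1.3) follows from
$$\|E\|\le|\alpha_1|+|\alpha_2|,\qquad\|E\|_\infty\le\|u\|_\infty\big(|\alpha_1|\,\|v_0\|_\infty+|\alpha_2|\,\|h\|_\infty\big).\qquad∎$$

## 6 Lower Bounds for Resilient and Certifying Algorithms

All our lower bounds follow from one lemma.

**Lemma 6.1.** *Suppose that $(m,k,\eta)$ is hard, that (1.2) holds, and that $n\ge d^{\Omega(1)}$ and $k\le d^{1-\Omega(1)}$.*

1. *No polynomial-time algorithm solves Problem 1.1 for $\beta\in[c_0\beta_*,C_0\beta_*]$. This holds even if $\|v_0\|_\infty=1/\sqrt k$, and $E$ has rank at most one and satisfies (1.3).*
2. *No polynomial-time algorithm certifies the bound $c_0\beta_*n/3$.*

*Proof.* Apply the reduction to an instance $X$ with parameters $(m,k,\eta)$.

Since $\beta_*\le(d/n)^{2/3}$, every $\beta$ in the stated interval has $\beta n=O(d)$. The bound (1.3) then gives
$$\frac{\|E\|_\infty}{\sqrt{\beta/k}}=O\Big(\log d\,\Big(\sqrt{\frac kd}+\frac1{\sqrt n}\Big)\Big)=o(1).$$
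As $\beta=\Omega(1)$, this implies (1.1).

Condition on $v_0$ and on a value of $\beta$ in the interval. Replace $E$ by $0$ whenever it violates (1.3). The result is a valid instance of Problem 1.1. Overall, $\beta$ lies in the interval and this instance equals $Y$ with probability $1-o(1)$.

An algorithm solving Problem 1.1, run on $Y$, would therefore achieve $\langle\hat v,v_0\rangle^2\ge\rho$ with probability at least $\rho-o(1)$. This contradicts (a).

A certifying algorithm run on $Y$ must output at least $\|Yv_0\|^2$ when $v_0$ is $k$-sparse. This is at least $c_0\beta_*n/2$ with probability $1-o(1)$. When $v_0$ is uniform on the sphere, $Y$ is Gaussian, so the output is at most $c_0\beta_*n/3$ with probability $1-o(1)$. This contradicts (b). ∎

*Proof of Theorem 1.4.* Take $m=d$ and $\eta=c_0\gamma^{1/3}/2$. Then (1.2) holds for $\gamma\le1/C_0$ and large $d$, and $\beta_*=(d/n)^{2/3}$. The entry-wise bound in (1.3) is $O(\log d/\sqrt n)$. Apply Lemma 6.1. ∎

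*Proof of Theorem 1.5, second item.* Take $m=\lfloor n(\gamma\bar\beta^2)^3\rfloor$. The assumption on $\bar\beta$ gives $C_0n\le m\le d$ if $C$ is large. Thus (1.2) holds with a small constant $\eta>0$, and $\beta_*=(1+o(1))\bar\beta$.

Here $\sqrt{\beta\log d}=o(\beta n/\sqrt d)$, so (1.3) gives $\|E\|\le2C_0\beta n/\sqrt d$. Apply Lemma 6.1. ∎

*Proof of Theorem 1.7.* The claim is stronger for smaller $\varepsilon$. We may therefore assume that
$$R=d^{-\varepsilon}\min\{k/\sqrt d,\ (d/n)^{1/3}\}$$
tends to infinity. Take $m=\lfloor nR^3\rfloor$ and $\eta=c_0(n/m)^{1/3}$. For large $d$ we have $C_0n\le m\le d\le n^2/\log^2d$, so (1.2) holds.

Next, $\eta\ge c_0/R\ge c_0d^\varepsilon\sqrt d/k$ and $\eta\,m^{1/3}=c_0n^{1/3}$. Hence $(m,k,\eta)$ is hard by Conjecture 1.6.

Finally, $\beta_*=(1+o(1))\sqrt{Rd/n}=(1+o(1))\,d^{-\varepsilon/2}\beta_{\rm rob}$. Apply Lemma 6.1. ∎

## 7 Resilience of SVD with Thresholding

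The first item of Theorem 1.5 is a special case of the following routine perturbation bound.

**Proposition 7.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $v_0$ be a $k$-sparse unit vector, let $n\le d$ with $n\to\infty$, and suppose that*
$$C\Big(\sqrt{\frac dn}+\frac{k\log d}n\Big)\le\beta\le\frac dn.$$
*With probability $1-o(1)$, for every $E$ with $\|E\|\le c\beta n/\sqrt d$, SVD with thresholding achieves $\langle\hat v,v_0\rangle^2\ge0.99$.*

*Proof.* Let $s=\sqrt\beta\,\|u_0\|$ and $u=u_0/\|u_0\|$. With probability $1-o(1)$, the matrix $W$ satisfies the bounds of Fact 3.2, $\|Wv_0\|\le2\sqrt n$, and $\beta n/2\le s^2\le2\beta n\le2d$. On this event $\|E\|\le2cs$.

Expanding $YY^{\mathsf T}$ gives
$$\|YY^{\mathsf T}-d\,\mathrm{Id}-s^2uu^{\mathsf T}\|\le O(\sqrt{nd})+4s\sqrt n+10\sqrt d\,\|E\|+\|E\|^2\le\delta s^2,$$
where $\delta=O(c+C^{-1/2})$. So the top left singular vector $\hat u$ satisfies $\langle\hat u,u\rangle^2\ge1-2\delta$.

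The top right singular vector is proportional to
$$z=Y^{\mathsf T}\hat u=z^*+e,\qquad z^*=s\langle\hat u,u\rangle v_0,\quad e=(W+E)^{\mathsf T}\hat u.$$
On any set $S$ of at most $2k$ coordinates,
$$\|e_S\|\le\sqrt n+O(\sqrt{k\log d})+\|E\|=O(c+C^{-1/2})\,s.$$

Let $\hat z$ keep the $k$ entries of $z$ of largest magnitude, and let $S=\mathrm{supp}(\hat z)\cup\mathrm{supp}(z^*)$. Then $\hat z$ is a best $k$-sparse approximation of $z_S$, so $\|\hat z-z^*\|\le2\|e_S\|$. For small $c$ and large $C$, the vector $\hat v=\hat z/\|\hat z\|$ has the claimed correlation. ∎

## References

- **[BB19]** M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. COLT 2019.
- **[BB20]** M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
- **[BBH18]** M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
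- **[BBP05]** J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
- **[BH25]** G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. 2025.
- **[BKW20]** A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.
- **[BKYY16]** A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. Probab. Theory Relat. Fields, 2016.
- **[BR13]** Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
- **[BV13]** A. Bloemendal, B. Virág. Limits of spiked random matrices I. Probab. Theory Relat. Fields, 2013.
- **[BW22]** Z. Bao, D. Wang. Eigenvector distribution in the critical regime of BBP transition. Probab. Theory Relat. Fields, 2022.
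- **[Cd22]** H. Chen, T. d'Orsi. On the well-spread property and its relation to linear regression. COLT 2022.
- **[DE02]** I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.
- **[DHPT24]** I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
- **[dKNS20]** T. d'Orsi, P. Kothari, G. Novikov, D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS 2020.
- **[DKPP24]** I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
- **[DKWB24]** Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. Found. Comput. Math., 2024.
- **[KNV15]** R. Krauthgamer, B. Nadler, D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? Ann. Statist., 2015.
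- **[LKZ15]** T. Lesieur, F. Krzakala, L. Zdeborová. Phase transitions in sparse PCA. ISIT 2015.
- **[MW21]** C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- **[OMH13]** A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist., 2013.
- **[Sil85]** J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. Ann. Probab., 1985.
- **[Ver18]** R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Low-degree Polynomials near the Transition

This appendix gives evidence for Conjecture 1.6 and is not used elsewhere. For constant $\eta$, bounds of this kind appear in [DKWB24].

Consider the likelihood ratio of the model with parameters $(m,k,\eta)$ against pure noise. Let $\mathcal L^{\le D}$ be its projection onto polynomials of degree at most $D$, in the Gaussian $L^2$ space.

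**Proposition A.1.** *If $D\le\frac\eta2\min\{m,k^2/d\}$, then $\|\mathcal L^{\le D}\|^2\le\eta^{-1/2}$.*

*Proof.* Let $v,v'$ be independent spikes and let $\beta_0=(1-\eta)\sqrt{d/m}$. The formula of [BKW20] states that
$$\|\mathcal L^{\le D}\|^2=\sum_{j\le D/2}\frac{m(m+2)\cdots(m+2j-2)}{2^jj!}\,\beta_0^{2j}\;\mathbb E\langle v,v'\rangle^{2j}.$$

Let $J$ be the size of the intersection of the two supports, and put $\lambda=k^2/d$. Averaging over signs gives $\mathbb E\langle v,v'\rangle^{2j}\le(2j-1)!!\,k^{-2j}\,\mathbb EJ^j$. The $i$-th factorial moment of $J$ is at most $\lambda^i$. The Stirling numbers of the second kind satisfy $S(j,i)\le\binom jij^{j-i}$. Hence $\mathbb EJ^j\le(\lambda+j)^j$.

With $b_j=4^{-j}\binom{2j}j$, the $j$-th term of the sum is therefore at most
$$b_j\Big[(1-\eta)^2\Big(1+\frac Dm\Big)\Big(1+\frac D\lambda\Big)\Big]^j\le b_j(1-\eta)^j.$$
These bounds sum to at most $\eta^{-1/2}$. ∎

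In the range of Conjecture 1.6, the norm thus stays polynomially bounded up to degree $d^{\Omega(1)}/\eta$.
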